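\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ta}{\tilde a}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title[Block spins emerge below dimension four]{Interpreting Fully Connected Networks via RG:\\ Block Spins Emerge Below Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a fully connected network, with no geometric prior and no sparsity penalty, learns the block spins of the renormalization group (RG). The network is a restricted Boltzmann machine trained by maximum likelihood with ordinary weight decay. The data come from a Landau--Ginzburg--Wilson exponential family on a $d$-dimensional lattice, at any coupling strength, or from the Ising model at any temperature above the critical one. We prove that the weight decay sets an RG scale $b$, and we analyse the trained neurons as $b\to\infty$. They solve a universal variational problem whose only parameter is the running quartic coupling, proportional to $b^{4-d}$. For $d\le3$ and non-Gaussian data, almost every neuron is a block spin of size $b$, and its shape solves a nonlocal nonlinear Schr\"odinger equation. For $d\ge5$, and for Gaussian data, almost every neuron is an extended wave on a thin momentum shell. For $d=4$ there is a phase transition at a finite coupling. For $d\le 3$, the layers of a deep stack learn block spins of successively larger sizes. The upper critical dimension of the RG thus decides which features the network learns.
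\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem description and method framework}
Mehta and Schwab \cite{MS} proposed that deep learning carries out the renormalization group (RG). They trained a stack of fully connected restricted Boltzmann machines (RBMs) on the planar Ising model, slightly above its critical temperature. Each neuron attached itself to one block of neighbouring spins, and the blocks grew from layer to layer, as in Kadanoff's construction \cite{Kad}. The experiment used an $\ell^1$ penalty, which itself favours small receptive fields.

Gong and Xia \cite{XG,GX} seek a mathematical form of this correspondence for fully connected deep neural networks (DNNs). They compare the \emph{canonical} RG of the data with a \emph{non-canonical} RG given by training. In \cite{GX} they consider a polynomial exponential family. They assume that a fixed point exists and that training preserves the connected correlation functions. They leave open the problem of finding explicit expressions or equations for the extracted features.

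We derive such equations from the training objective alone, and we determine when the features are block spins. The method has three steps.

Step 1. We describe the data at a large length scale $b$. Only one dimensionless parameter survives, the running quartic coupling $g\propto b^{4-d}$. We attach to it a variational problem on $\R^d$.

Step 2. We expand the exact loss of the network, uniformly in the volume and the width. The leading order fixes the span of the neurons. A later order fixes the individual neurons.

Step 3. We prove that this later order is the variational problem of Step 1, and we read off the structure of the trained network.

\subsection{Physical principles and research objectives}
Invariance of the partition function cannot show that an RBM has learned the RG, because it holds for every choice of weights (Section \ref{sec:rg}). We use two stronger criteria. The layer should discard the momenta above a cutoff $1/b$, as in Wilson's scheme \cite{WK}. Each neuron should average the field over one region of size $b$, as in Kadanoff's scheme. The data are translation invariant and the network does not know which sites are neighbours, so the second property can only arise by symmetry breaking.

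The mechanism is a competition. The fourth cumulant of a ferromagnet is negative, and this rewards a neuron of size $b$ by an amount of order $b^{-d}$. A localized neuron must also mix momenta of different variances, which costs an amount of order $b^{-4}$. The ratio $b^{4-d}$ is the RG eigenvalue of the quartic coupling at the massless Gaussian fixed point.

Our results are stated precisely in Theorems \ref{thm:main} and \ref{thm:deep}. They can be summarized as follows.

\begin{theorem}\label{thm:intro}
Train a fully connected RBM with $M$ hidden units on the exponential family \eqref{eq:data}, or on the Ising model above its critical temperature, on $(\Z/L\Z)^d$. Let the weight decay lie at distance of order $b^{-2}$ below the learning threshold. Let $b$, $L/b$ and $M/(L/b)^d$ tend to infinity at arbitrary rates. Then the trained layer retains exactly the momenta $|k|<1/b$ in the limit, and the following hold.
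\begin{enumerate}[label=\textup{(\arabic*)}]
\item If $d\le3$ and the data are not Gaussian, almost every neuron is concentrated on one block of size $b$. Up to translation and sign, each limiting shape $u$ has a positive Fourier transform on the unit ball. It satisfies
\[
2\,\widehat{u^3}(k)=\big(\Lambda(k)+\|u\|_4^4\big)\,\hat u(k),\qquad |k|<1,
\]
with the same function $\Lambda$ for all neurons.
\item If $d\ge5$, or if the data are Gaussian, almost every neuron is an extended wave on a thin momentum shell.
\item If $d=4$, localization sets in at a universal critical value $g_c\in(0,\infty)$ of $g$.
\end{enumerate}
In case \textup{(1)}, a stack of any depth, trained layer by layer at well separated scales $b_1\ll b_2\ll\cdots$, has block spins of size $b_\ell$ in layer $\ell$.
\end{theorem}

The couplings of the data are not assumed small, and no invariance under training is assumed. The layer may have far fewer neurons than inputs. The theorem concerns global near-minimizers of the loss, which simulated annealing reaches. It does not cover data exactly at a critical point.

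\subsection{Related works}
The proposal of \cite{MS} has been debated and tested numerically \cite{LTR,KR,dMK}. Koch-Janusz and Ringel \cite{KR} gave an example in which a likelihood-trained RBM picks up physically irrelevant variables.

The momentum cutoff in Theorem \ref{thm:intro} is expected from linear theory. Weakly coupled RBMs select principal components \cite{DFF}, as probabilistic principal component analysis does \cite{TB}. For translation-invariant data these components are Fourier modes \cite{BB}. Linear theory is invariant under rotations of the hidden layer, so it says nothing about individual neurons. Karakida, Okada and Amari \cite{KOA} related RBMs with Gaussian visible units to independent component analysis.

The closest earlier work is by Harsh, Tubiana, Cocco and Monasson \cite{HTCM}. They observed localized receptive fields in RBMs trained on Ising and XY chains, and explained them by an approximate analysis of the learning dynamics. Ingrosso and Goldt \cite{IG} showed numerically that non-Gaussian statistics produce localized filters in supervised networks. Lufkin, Saxe and Grant \cite{LSG} derived effective early-time dynamics for one neuron and identified the role of negative kurtosis. The idea that the fourth cumulant drives localization comes from these papers. To our knowledge, the scaling limit of the trained RBM, its variational principle, and the threshold at $d=4$ are new.

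Our compactness argument follows the concentration-compactness principle of Lions \cite{Lions}.

\subsection{Structure of the paper}
Section 2 defines the network, the data, the training algorithm and the RG notions that we use. Section 3 carries out the three steps and then treats deep stacks. Section 4 lists the questions that remain open.

\section{Backgrounds}

\subsection{DNN: structure, data and training algorithm}
Let $n=L^d$, and index $x\in\R^n$ by $(\Z/L\Z)^d$. The radial density of \cite{GX} has no spatial structure, so it has no blocks to discover. We place its one-component version at every site and add the gradient term of the Landau--Ginzburg--Wilson Hamiltonian:
\begin{equation}\label{eq:data}
\mathbb P(x)\propto\exp\Big(-\sum_i\sum_{r=1}^{r_*}\theta_rx_i^{2r}-\frac\beta2\sum_{\langle i,i'\rangle}(x_i-x_{i'})^2\Big),
\qquad \beta,\theta_1,\theta_{r_*}>0,\quad\theta_r\ge0 .
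\end{equation}
This law is Gaussian exactly when $r_*=1$. We also consider the nearest-neighbour Ising model with $0<\beta<\beta_c$. The data are standardized so that $\E x_i^2=1$.

All Fourier transforms are unitary, and lattice momenta lie in $(2\pi/L)\Z^d\cap(-\pi,\pi]^d$. We identify an even function of $k$ with its Fourier multiplier. For matrices, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ are the Frobenius, operator and trace norms. Let $G(k)$ be the covariance of the data. Let $U_m(k_1,\dots,k_m)$, for $k_1+\dots+k_m=0$ modulo $2\pi$, be the Fourier series of the $m$-th cumulant with one site fixed at the origin.

We use only the following properties, called \textbf{Assumption (A)}. The law of $x$ is even and translation invariant, and uniformly for large $L$:
\begin{enumerate}[label=(A\arabic*)]
\item $\chi:=G(0)\ge1+c$. The function $\Delta:=\chi-G$ satisfies $\Delta(k)\ge c|k|^2$ and $\Delta(k)=\sigma|k|^2+O(|k|^4)$, with $c\le\sigma\le C$.
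\item $|U_m|\le C$ for $m=2,4,6,8$.
\item Either $x$ is Gaussian, and we put $\gamma=0$, or $U_4=-\gamma+O(\max_l|k_l|)$ with $c\le\gamma\le C$.
\end{enumerate}
Here $\chi,\sigma,\gamma$ may depend on $L$. Throughout, $c$ and $C$ are positive constants that do not depend on $L$, $b$ or $M$. Lemma \ref{lem:data} verifies (A) for both families of data.

The network is the RBM with Gaussian visible units, binary hidden units $h\in\{\pm1\}^M$, no biases, and energy $|x|^2/2-h\cdot Wx$. The weight matrix $W\in\R^{M\times n}$ is unconstrained. Its rows $w_1,\dots,w_M$ are the \emph{neurons}. The feature layer output is $\E[h\mid x]=\tanh(Wx)$. With $\psi=\log\cosh$, the visible density is
\[
\mathbb Q_W(x)=\frac{e^{-|x|^2/2+\sum_j\psi(w_j\cdot x)}}{(2\pi)^{n/2}Z(W)},\qquad
Z(W)=2^{-M}\sum_he^{|W^{\top}h|^2/2}.
\]
The loss is the cross-entropy with weight decay,
\begin{equation}\label{eq:loss}
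\mathcal L(W)=-\E\log\mathbb Q_W(x)+\frac\tau2|W|^2 .
\end{equation}
The point $W=0$ becomes unstable when $\tau$ drops below $\chi-1$. We write
\[
\tau=\chi-1-t,\qquad t=\sigma b^{-2},\qquad K=(L/b)^d,
\]
so that $K$ is the number of blocks of side $b$. We study the limit
\begin{equation}\label{eq:limit}
\min\{b,\ L/b,\ M/K\}\to\infty .
\end{equation}
We call $W$ \emph{trained} if $\mathcal L(W)\le\min\mathcal L+1/(Mb^8)$.

Let $\mathcal L_S$ be the loss \eqref{eq:loss} with $\E$ replaced by the average $\E_S$ over $S$ independent samples. As in \cite{GX}, the training algorithm is simulated annealing:
\[
dW^{(T)}=-\nabla\mathcal L_S(W^{(T)})\,dT+\sqrt{\eta_T}\,dB^{(T)} .
\]

\begin{lemma}\label{lem:anneal}
Assume \textup{(A)}, \eqref{eq:limit} and $S/(M^5n^2b^{16})\to\infty$. With probability tending to one over the sample, there is a schedule $\eta_T$ for which $\mathbb P(W^{(T)}\text{ is trained})\to1$ as $T\to\infty$.
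\end{lemma}

\begin{proof}
We use \cite[Theorem 1]{FT}, which extends \cite{HKS} to Euclidean space. Let $U$ be smooth, with $\min U=0$, $U\to\infty$ at infinity, and $e^{-U}$ integrable. Suppose that any two points $X,Y$ are joined by a path on which $U\le U(X)+U(Y)+\text{const}$. The theorem states that annealing with a sufficiently slow logarithmic schedule drives $U$ to $0$ in probability. A time change puts the equation of \cite{FT} in the form above.

The function $\log Z$ is smooth, even and convex, with $\log Z(0)=0$, and $\psi$ is $1$-Lipschitz. So $\mathcal L_S$ grows at least quadratically and increases along rays outside a ball. Hence the theorem applies to $\mathcal L_S-\min\mathcal L_S$.

With high probability $\E_S|x|\le C\sqrt n$. Then the minimizers of $\mathcal L$, and all $W$ with $\mathcal L_S(W)\le\mathcal L_S(0)+1$, satisfy $|W|\le C\sqrt{Mn}$. Symmetrization and contraction \cite{LT} give
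\[
\E\sup_{|w|\le r}|(\E_S-\E)\psi(w\cdot x)|\le Cr\sqrt{n/S}.
\]
So on this ball $\mathcal L_S-\mathcal L$ is constant up to $O_{\mathbb P}(M^{3/2}n/\sqrt S)=o_{\mathbb P}(1/(Mb^8))$.
\end{proof}

\subsection{Renormalization group method: block spins and momentum shells}\label{sec:rg}
An RG transformation is a probability kernel from the field $x$ to new variables $h$. The RBM supplies the kernel $\prod_je^{h_jw_j\cdot x}/(2\cosh(w_j\cdot x))$. It sums to one over $h$, so it preserves the partition function for every $W$. It is a block-spin transformation at scale $b$ when each $w_j$ is a smooth average over one region of size $b$.

To make this precise, write $w=w^<+w^>$, where $w^<$ contains the momenta $|k|\le2/b$. Regard $w^<$ as a trigonometric polynomial. The \emph{profile} of $w$ is
\[
u(z)=b^{d/2}\,w^<(bz)/|w^<|,\qquad z\in\R^d/(L/b)\Z^d .
\]
It satisfies $\|u\|_2=1$ and $\|u\|_\infty+\|\nabla u\|_\infty\le C$. If $w^<=0$, we interpret $w^</|w^<|$ as the constant unit vector.

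At the massless Gaussian fixed point, a change of scale by $b$ multiplies the coefficient of $x^{2r}$ by $b^{2r-d(r-1)}$ \cite{WK}. In particular the quartic coupling is relevant exactly when $d<4$. The normalization of this coupling that governs the network is
\begin{equation}\label{eq:g}
g=\frac{\gamma\,(\chi+1)}{3\sigma^2(\chi-1)}\;b^{4-d}.
\end{equation}

\section{Method and results}

\subsection{Canonical renormalization}

\subsubsection{Data at large scales}

\begin{lemma}\label{lem:data}
The family \eqref{eq:data} and the Ising model with $0<\beta<\beta_c$ satisfy \textup{(A)}.
\end{lemma}

\begin{proof}
Both are even ferromagnets, so the Griffiths and FKG inequalities hold. The GHS inequality also holds; for \eqref{eq:data} this is because the derivative of the single-site potential is convex on $[0,\infty)$ \cite{EMN}. Differentiating it at zero field shows that all fourth cumulants are nonpositive.

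By Griffiths' inequalities, $\E x_ix_{i'}$ is nonnegative, and it is bounded below when $|i-i'|\le1$. It decays exponentially, uniformly in $L$. For \eqref{eq:data} this follows by comparison with the Gaussian model in which $\theta_r=0$ for $r\ge2$. The same comparison bounds all single-site moments. For the Ising model it follows from the finite-size criterion and the modified Simon inequality of \cite{DT}, which apply on every large torus. Standardization therefore changes only constants. Since $\Delta(k)=\sum_i\E x_0x_i\,(1-\cos k\cdot i)$, cubic symmetry gives (A1).

For associated variables and Lipschitz functions $f_1,f_2$ of disjoint sets of sites, one has \cite{New,BS}
\[
|\Cov(f_1,f_2)|\le\sum_{i,i'}\mathrm{Lip}_i(f_1)\,\mathrm{Lip}_{i'}(f_2)\,\E x_ix_{i'} .
\]
Consider two monomials of total degree at most $8$ whose sites are at distance $r$. Truncating the spins at level $e^{c'r}$, with $c'$ small, shows that their covariance is $O(e^{-cr})$. A cumulant vanishes when the moments factorize over two groups of sites. Any $m$ sites of diameter $r$ split into two groups at distance at least $r/m$. Hence the cumulants of order at most $8$ decay exponentially in the diameter. This gives (A2) and the expansion in (A3), with $\gamma\ge3-\E x_0^4/(\E x_0^2)^2$.

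For the Ising model the last quantity is $2$. For \eqref{eq:data} with $r_*\ge2$, let $e^{-V}$ be the density of $x_0$. By GHS, $V'(x)/x-2r_*\theta_{r_*}x^{2r_*-2}$ is nondecreasing on $(0,\infty)$. Take covariances under the law proportional to $x^2e^{-V}$. Integration by parts and Chebyshev's association inequality give
\[
3-\frac{\E x_0^4}{(\E x_0^2)^2}=\Cov\big(x^2,V'(x)/x\big)\ge2r_*\theta_{r_*}\Cov\big(x^2,x^{2r_*-2}\big).
\]
The densities $e^{-V}$ are even and log-concave, with variance bounded above and below. Such densities form a compact family, so the right side is bounded below uniformly in $L$.
\end{proof}

\subsubsection{Description of the limiting variational problem}
Let $\varphi(k)=c_d(1-|k|^2)_+$ on $\R^d$, with $\int\varphi=1$. A random real function $u\in L^2(\R^d)$ is \emph{admissible} if
\[
\|u\|_2=1\ \text{ almost surely},\qquad \E|\hat u|^2=\varphi .
\]
For $0\le g<\infty$ put
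\[
\Phi_g(v)=\frac{g\|v\|_4^4+\|\nabla v\|_2^4}{(1+g)\|v\|_2^2},\qquad \Phi_\infty(v)=\frac{\|v\|_4^4}{\|v\|_2^2},
\]
with value $0$ at $v=0$. The variational problem is
\begin{equation}\label{eq:F}
F(g)=\sup\{\E\,\Phi_g(u):u\text{ admissible}\},\qquad 0\le g\le\infty .
\end{equation}
It depends only on $d$ and $g$. The function $(1+g)F(g)$ is nondecreasing, and we set
\[
g_c=\sup\{g\ge0:(1+g)F(g)=F(0)\}.
\]

We write $v^\#$ for the function with Fourier transform $|\hat v|$, on $\R^d$ or on the lattice. Since $\|v\|_4^4=(2\pi)^{-d}\|\hat v*\hat v\|_2^2$, we have $\Phi_g(v^\#)\ge\Phi_g(v)$. The functional $\Phi_g$ is homogeneous of degree two. On functions with spectrum in $|k|\le3$ its gradient has norm at most $C\|v\|_2$, so
\begin{equation}\label{eq:lip}
|\Phi_g(v)-\Phi_g(v')|\le C(\|v\|_2+\|v'\|_2)\,\|v-v'\|_2 .
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\mathfrak m$ be a measure on real functions with spectrum in $|k|\le3$. Put $\rho=\int|\hat v|^2d\mathfrak m$, suppose $\int\rho\le1$, and let $\hat v_0=(\varphi-\rho)_+^{1/2}$. Then
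\[
\int\Phi_g\,d\mathfrak m+\Phi_g(v_0)\le F(g)+C\|(\rho-\varphi)_+\|_{L^1}^{1/2},
\qquad \Phi_\infty(v_0)\ge c\Big(1-\int\rho\Big)^3 .
\]
\end{lemma}

\begin{proof}
Let $v'$ be the image of $v$ under the multiplier $\min(1,\sqrt{\varphi/\rho})$. Then $\int\|v-v'\|_2^2\,d\mathfrak m\le\|(\rho-\varphi)_+\|_{L^1}$. The image of $\mathfrak m$, together with a unit atom at $v_0$, has total power spectrum $\varphi$. Weight this measure by the squared norm and normalize each function. The result is an admissible law, and by homogeneity the integral of $\Phi_g$ is unchanged. Now \eqref{eq:lip} gives the first bound.

The function $\hat v_0*\hat v_0$ is supported in $|k|\le2$, and $0\le\hat v_0\le C$. So $\|v_0\|_4^4\ge c(\int\hat v_0)^4\ge c\|v_0\|_2^8$. Finally $\|v_0\|_2^2\ge1-\int\rho$.
\end{proof}

The next lemma turns near-optimality into localization. We write $\avg$ for the average over $j=1,\dots,M$.

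\begin{lemma}\label{lem:cc}
Consider a sequence of families $u_1,\dots,u_M$ of real trigonometric polynomials on tori of side $L'\to\infty$. Suppose they have unit $L^2$ norm and spectrum in $|k|\le2$, and that their average spectral measure converges weakly to $\varphi\,dk$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each $g\in[0,\infty]$, $\limsup\avg\Phi_g(u_j)\le F(g)$.
\item Suppose that $\avg\|u_j\|_4^4\to F(\infty)$. For every $\delta>0$ there is $R=R(d,\delta)$ such that eventually all but $\delta M$ of the $u_j$ have mass $\int u_j^2\ge1-\delta$ in some ball of radius $R$.
\item In the situation of \textup{(b)}, centre each $u_j$ at a maximum of $|u_j|$, and extend it by zero outside the centred period cube. Then the empirical laws on $L^2(\R^d)$ are relatively compact, and every limit is a maximizer of \eqref{eq:F} for $g=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
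Fix an even Schwartz probability density with spectrum in the unit ball. Dilate it by $\sqrt R$ and convolve it with the indicator of the ball of radius $R\ge1$. The resulting window $\Theta$ satisfies $0\le\Theta\le1$ and has spectrum in $|k|\le R^{-1/2}$. Also $\int\Theta^4/\int\Theta^2\to1$ as $R\to\infty$. For $L'\ge5R$, the periodization of $\Theta^2$ is at most $\mathbf 1_{|z|\le2R}+\eta_R$, where $\eta_R\to0$. Write $o_R(1)$ for a quantity whose limit superior in absolute value, along the sequence, is bounded by a function of $(d,R)$ that vanishes as $R\to\infty$.

Cut $u_j$ into the pieces $v=u_j\,\Theta(\cdot-z)\in L^2(\R^d)$. Here $z$ runs over one period with measure $dz/\|\Theta\|_2^2$. Let $\mathfrak m$ be the resulting measure on pieces, averaged over $j$. Its power spectrum $\rho$ is the average spectral measure convolved with $|\hat\Theta|^2/\|\Theta\|_2^2$. So $\int\rho=1$ and $\|\rho-\varphi\|_{L^1}=o_R(1)$.

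Let $Q_j=\|u_j\|_4^4\le C$, and let $m_j$ be the largest mass of $u_j$ in a ball of radius $2R$. Every piece of $u_j$ has $\|v\|_2^2\le m_j+\eta_R$. Therefore
\begin{equation}\label{eq:pieces}
\int\Phi_\infty\,d\mathfrak m\ge\frac{\int\Theta^4}{\int\Theta^2}\;\avg\frac{Q_j}{m_j+\eta_R}.
\end{equation}
Over the pieces of $u_j$, the integral of $\|v\|_2^2$ is $1$, and that of $\|\nabla v\|_2^2$ is $\|\nabla u_j\|_2^2+\|\nabla\Theta\|_2^2/\|\Theta\|_2^2$. By Cauchy--Schwarz, $\int\Phi_0\,d\mathfrak m\ge\avg\|\nabla u_j\|_2^4$. Lemma \ref{lem:stab} and $R\to\infty$ now give (a).

In case (b), \eqref{eq:pieces} and Lemma \ref{lem:stab} give $\avg Q_j/(m_j+\eta_R)\le F(\infty)+o_R(1)$. Subtracting $\avg Q_j/(1+\eta_R)$ yields
\begin{equation}\label{eq:nodich}
\avg Q_j(1-m_j)=o_R(1).
\end{equation}
Next let $p$ be the fraction of indices with $Q_j\le\eta$. Apply \eqref{eq:pieces} and Lemma \ref{lem:stab} to the pieces of the other indices. Their power spectrum is at most $\rho$ and has integral $1-p$. We obtain $F(\infty)-\eta+cp^3\le F(\infty)+o_R(1)$, so $\limsup p\le C\eta^{1/3}$. By \eqref{eq:nodich}, the fraction of indices with $m_j<1-\delta$ is at most $C\eta^{1/3}+o_R(1)/(\eta\delta)$. Choosing $\eta$ and then $R$ proves (b).

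For (c), if $Q_j\ge\eta$ then $u_j(0)^2\ge\eta$ after centring. The Lipschitz bound then gives mass at least $c(\eta)>0$ in the unit ball. Every ball with mass above $1-c(\eta)$ must meet the unit ball. So (b) holds with balls centred at the origin. Together with the uniform Lipschitz bound, this gives relative compactness. A limit $u$ has unit norm and mean autocorrelation $\int e^{ik\cdot z}\varphi(k)\,dk$, so it is admissible. The uniform bound on $\|u_j\|_\infty$ gives $\E\|u\|_4^4=F(\infty)$.
\end{proof}

\begin{lemma}\label{lem:max}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $u$ be a maximizer of \eqref{eq:F} for $g=\infty$. Almost surely, $\pm u$ is a translate of $u^\#$, and $|\hat u|>0$ almost everywhere on the unit ball. There is a deterministic function $\Lambda$ such that, almost surely,
\begin{equation}\label{eq:NLS}
2\,\widehat{u^3}=\big(\Lambda+\|u\|_4^4\big)\,\hat u\qquad\text{almost everywhere on }|k|<1 .
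\end{equation}
\item $F(0)=\int|k|^4\varphi$. If $d=4$, then $0<g_c<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $u^\#$ is admissible. So it is also a maximizer, and $Q:=\|u^\#\|_4^4=\|u\|_4^4$ almost surely. Put $a=|\hat u|$ and $Y=(2\pi)^{-d}a*a*a$. Let $h(u,k)$ be bounded, even in $k$, and supported in a fixed compact subset of the open unit ball. For small $\theta$, the random function with Fourier transform
\[
(a+\theta h)\big(\varphi/\E(a+\theta h)^2\big)^{1/2}
\]
has mean power spectrum $\varphi$. By Lemma \ref{lem:stab}, its mean value of $\Phi_\infty$ is largest at $\theta=0$. Differentiation gives
\[
\E\int(2Y-Qa)\big(h-a\,\E[ah]/\varphi\big)\,dk=0 .
\]
Since $h$ is arbitrary, $2Y-Qa=\Lambda a$ on the ball, with $\Lambda=\E[(2Y-Qa)a]/\varphi$.

In particular $a>0$ almost everywhere on the open set $\Omega=\{|k|<1:Y(k)>0\}$. The function $a*a$ is continuous and equals $1$ at the origin. So $Y>0$ on a neighbourhood of the support of $a$. Thus $\Omega$ is nonempty and relatively closed, and it is the whole ball.

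Write $\hat u=a\,\vartheta$ with $|\vartheta|=1$. Equality of the $L^4$ norms means $|\hat u*\hat u|=a*a$. Hence $\vartheta(k)\vartheta(k')$ equals the continuous function $(\hat u*\hat u)/(a*a)$ at $k+k'$, for almost all $k,k'$ in the ball. So $\vartheta$ has a continuous version, and $\vartheta(k)\vartheta(k')=\vartheta((k+k')/2)^2$. A continuous logarithm of $\vartheta$ is then affine. Since $u$ is real, $\vartheta(k)=\pm e^{-ik\cdot z}$ for some $z$. Equation \eqref{eq:NLS} is invariant under translation and sign, so (a) follows.

(b) For $\|u\|_2=1$ and $E=\|\nabla u\|_2^2$ we have
\begin{equation}\label{eq:var}
\varsigma^2:=\|(\nabla^2+E)u\|_2^2=\|\nabla^2u\|_2^2-\|\nabla u\|_2^4 .
\end{equation}
This gives $F(0)\le\int|k|^4\varphi$. For equality, cut $\varphi$ into thin spherical shells. Take $\hat u$ to be the normalized restriction of $\sqrt\varphi$ to a shell chosen according to its mass. Since $(1+g)F(g)\ge gF(\infty)$, we have $g_c<\infty$.

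Let $d=4$. The Stein--Tomas theorem \cite{Stein} and scaling give $\int_{|k|=r}|\hat f|^2\le Cr\|f\|_{4/3}^2$. Integrating in $r$ and using duality, the projection onto $\{|k|^2\in I\}$ maps $L^2$ to $L^4$ with norm at most $C|I|^{1/2}$, for every interval $I$. Decompose $u$ into the part with $||k|^2-E|\le\varsigma$ and the parts with $2^{l-1}\varsigma<||k|^2-E|\le2^l\varsigma$, $l\ge1$. The $l$-th part has $L^2$ norm at most $2^{1-l}$. Summing gives $\|u\|_4^4\le C\varsigma^2$. So $g\|u\|_4^4+\|\nabla u\|_2^4\le\|\nabla^2u\|_2^2$ for $g\le1/C$, and $g_c>0$.
\end{proof}

\subsection{Non-canonical renormalization and the correspondence relationship}
From now on we assume (A), and $o(\cdot)$ refers to the limit \eqref{eq:limit}.

\subsubsection{Description of the non-canonical renormalization}
Training maximizes
\[
J(W)=\mathcal L(0)-\mathcal L(W)=\sum_j\Big(\E\psi(w_j\cdot x)-\frac\tau2|w_j|^2\Big)-\log Z(W).
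\]
The term $\log Z$ couples all the neurons. We decouple them by comparing $\mathbb Q_W$ with a centred Gaussian law $\mathcal N_\Gamma$ of covariance $\Gamma>0$. Let $\Psi(v)$ be the mean of $\psi$ under the centred normal law of variance $v$. It is smooth on $[0,\infty)$, and $\Psi(v)=v/2-v^2/4+O(v^3)$. Put
\[
\mathcal D(\Gamma)=\tfrac12\tr(\Gamma-1-\log\Gamma),\qquad
I_\Gamma(w)=\E\psi(w\cdot x)-\Psi(w\cdot\Gamma w)-\frac\tau2|w|^2 .
\]
Writing out the relative entropy gives the identity
\begin{equation}\label{eq:gibbs}
J(W)=\mathcal D(\Gamma)+\sum_jI_\Gamma(w_j)-\KL(\mathcal N_\Gamma\,\|\,\mathbb Q_W).
\end{equation}

We now choose $\Gamma$. Let $\lambda=1/(\chi+1+t)$ and $\omega=1-\lambda\Delta$. Since $0\le\Delta\le\chi$, we have $c\le\omega\le1$. For $\mu\in[0,t]$ define the multipliers
\[
f=t-\Delta-\mu\omega,\qquad\Gamma=1+f_+,\qquad A_*=1-\Gamma^{-1},
\]
and put
\[
s=\frac1M\sum_k\omega(k)A_*(k),\qquad H(a)=\Psi(\chi a)-\Psi\big((1+t-\mu)a\big)-\frac\tau2a .
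\]
By (A1), $s\le CtK/M=o(t)$. Moreover
\[
H'(s)=\frac\mu2-\frac s2\big(\chi^2-(1+t-\mu)^2\big)+O(s^2).
\]
This is negative at $\mu=0$, where $s>0$. It is positive at $\mu=t$, where $s=0$. We fix $\mu$ so that $H'(s)=0$. Then $\mu\le Cs=o(t)$, and therefore
\begin{equation}\label{eq:Astar}
A_*(k)=t(1-b^2|k|^2)_++o(t)\ \text{ uniformly},\qquad s\asymp tK/M .
\end{equation}
Also $H''\le-c$ in a fixed neighbourhood of $0$. There $H(a)\le H(s)-c(a-s)^2$, and in particular $H(s)\ge H(0)=0$. By (A1),
\begin{equation}\label{eq:fminus}
\Delta\le t+f_-\ \text{ for all }k,\qquad f_-\ge\Delta/2\ge t\ \text{ for }|k|>2/b .
\end{equation}
So $A_*$ is supported in $|k|\le2/b$. Finally, with $g$ as in \eqref{eq:g}, put
\[
\zeta=\frac{\chi-1}{4(\chi+1)},\qquad
\eps=\zeta t^2+\frac{\gamma}{12}b^{-d}=\zeta t^2(1+g),\qquad
J_0=\mathcal D(\Gamma)+MH(s).
\]

For a neuron $w$ write
\[
a=|w|^2,\qquad\xi=w\cdot\Delta w,\qquad\ta=a-\lambda\xi\asymp a,\qquad y=w\cdot f_-w .
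\]
The function $\psi(\sqrt{\,\cdot\,})$ is concave and increasing, and $\E(w\cdot x)^2\le\chi a$. Hence
\begin{equation}\label{eq:large}
\E\psi(w\cdot x)-\frac{1+\tau}2a\le\psi(\sqrt{\chi a})-\frac{\chi-t}{2}a\le\frac{ta}2-c\min(a^2,a).
\end{equation}
Fix $C_0$ so that the right side is at most $-ta$ whenever $a>C_0t$. Such neurons are called \emph{large}, and the others \emph{small}. The \emph{defect} of a neuron is
\[
\Pi(w)=(\ta-s)^2+y\quad\text{if $w$ is small},\qquad \Pi(w)=ta\quad\text{if $w$ is large}.
\]

The following lemma is where the running coupling appears.

\begin{lemma}\label{lem:one}
Uniformly over small neurons $w$ with profile $u$,
\[
I_\Gamma(w)=H(\ta)-\frac y2+s^2\eps\,\Phi_g(u)+o\big(s^2\eps+\Pi(w)\big).
\]
\end{lemma}

\begin{proof}
Call a term negligible if it is $o(s^2\eps+\Pi(w))$. We have $a\le C(s+|\ta-s|)$, $a\le C_0t$, $s=o(t)$ and $t^2\le C\eps$. So terms of the following sizes are negligible:
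\begin{equation}\label{eq:negl}
o(1)\,y,\qquad o(\eps)\,a^2,\qquad ta^2(s+a),\qquad a^4 .
\end{equation}
Put $a_<=|w^<|^2$. From \eqref{eq:fminus} and (A1),
\begin{equation}\label{eq:xi}
\xi\le ta+y,\qquad|w^>|^2\le y/t,\qquad\xi=ta_<\big(\|\nabla u\|_2^2+o(1)\big)+O(y).
\end{equation}

\emph{The Gaussian part.} The choice of $\lambda$ gives
\[
v:=w\cdot Gw=\chi\ta-(1+t)\lambda\xi,\qquad v':=w\cdot\Gamma w=(1+t-\mu)\ta-\chi\lambda\xi+y .
\]
Thus $v-v'=\tau a+\mu\ta-y$. In $v^2-v'^2$ the terms in $\ta\xi$ cancel up to $O(\mu a\xi)$, and
\[
v^2-v'^2=\big(\chi^2-(1+t-\mu)^2\big)\ta^2-\tau\lambda\xi^2+O(\mu a\xi+ay).
\]
The derivative of $\Psi(v)-v/2+v^2/4$ is $O(v^2)$. Therefore
\[
\Psi(v)-\Psi(v')-\frac\tau2a=H(\ta)-\frac y2+\frac{\tau\lambda}4\xi^2+O\big(ay+(\mu a+a^2)\xi\big).
\]
Here $\tau\lambda/4=\zeta+O(t)$. By \eqref{eq:negl} and \eqref{eq:xi}, up to negligible terms this equals
\begin{equation}\label{eq:gauss}
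H(\ta)-\frac y2+\zeta t^2a_<^2\|\nabla u\|_2^4 .
\end{equation}

\emph{The non-Gaussian part.} It remains to add $\E\psi(w\cdot x)-\Psi(v)$. This vanishes for Gaussian data, so assume $\gamma\ge c$. Then $b^{-d}\le C\eps$. Writing a joint cumulant in Fourier variables and using (A2) gives, for $m=2,4,6,8$,
\begin{equation}\label{eq:cum}
|\kappa(e_1\cdot x,\dots,e_m\cdot x)|\le C\sum_ie_1^\#(i)\cdots e_m^\#(i)\le C\prod_l\|e_l^\#\|_{\ell^m}.
\end{equation}
Let $N(w)=\|w^\#\|_{\ell^4}^4$, and let $\kappa_m(w)$ be the $m$-th cumulant of $w\cdot x$. Then $|\kappa_4|\le CN$, $|\kappa_6|\le CaN$ and $\E(w\cdot x)^8\le Ca^4$. On the whole real line, $\psi(z)=z^2/2-z^4/12+z^6/45+O(z^8)$. Hence
\begin{equation}\label{eq:edge}
\E\psi(w\cdot x)-\Psi(v)=-\frac{\kappa_4(w)}{12}+O\big(aN(w)+a^4\big).
\end{equation}

A vector $e$ with spectrum in $|k|\le r$, where $r\ge1/L$, satisfies $N(e)\le\|e^\#\|_\infty^2|e|^2\le Cr^d|e|^4$. So $N(w^<)\le Cb^{-d}a^2$. Split $w^>$ at $|k|=b^{-1/2}$. By \eqref{eq:fminus}, the lower part has squared norm at most $y/t$, and the upper part at most $Cby$. Both squared norms are also at most $C_0t$. Thus
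\[
N(w^>)\le C(b^{-d/2}+tb)\,y\le Cb^{-1/2}y .
\]
So the error in \eqref{eq:edge} is negligible. By \eqref{eq:cum} and Young's inequality,
\[
|\kappa_4(w)-\kappa_4(w^<)|\le CN(w^<)^{3/4}N(w^>)^{1/4}+CN(w^>)\le Cb^{-1/8}\big(b^{-d}a^2+y\big),
\]
which is also negligible. Finally (A3) gives
\[
\kappa_4(w^<)=-\gamma\sum_iw^<(i)^4+O\big(b^{-1}N(w^<)\big)=-\gamma b^{-d}a_<^2\|u\|_4^4+o(\eps)a^2 .
\]
The lattice sum equals the integral because four momenta of size at most $2/b$ cannot add up to a nonzero element of $2\pi\Z^d$.

Together with \eqref{eq:gauss}, this proves the lemma with $a_<^2$ in place of $s^2$ in front of $\eps\Phi_g(u)$. By \eqref{eq:xi},
\begin{equation}\label{eq:aless}
|a_<-s|\le|\ta-s|+Cta+Cy/t .
\end{equation}
We have $\Phi_g(u)\le C$ and $\eps s|\ta-s|\le\eps^{3/2}s^2+\eps^{1/2}(\ta-s)^2$. So $\eps(a+s)|a_<-s|$ is negligible, and the proof is complete.
\end{proof}

The next lemma builds networks for which the relative entropy in \eqref{eq:gibbs} is negligible. They consist of translates of finitely many shapes, placed on rank-one lattices.

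\begin{lemma}\label{lem:trial}
If $g\to g_\infty\in[0,\infty]$, then $\max J\ge J_0+Ms^2\eps\,(F(g_\infty)-o(1))$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ and take a nearly optimal admissible $u$. We may assume $u=u^\#$. Approximate $\hat u$ in mean square by a random function with finitely many values, each even, continuous and positive on the closed unit ball. Multiply each value by the square root of its probability, and call the results $a_1,\dots,a_q$. Then $\sum a_\alpha^2$ is close to $\varphi$ in $L^1$. Put $r_\alpha=a_\alpha^2/\sum_{\alpha'}a_{\alpha'}^2$, extended so as to be constant along rays outside the ball, and put $\hat v_\alpha=\sqrt{\varphi r_\alpha}$. Then $\sum\|\hat v_\alpha-a_\alpha\|_2^2\le\|\varphi-\sum a_\alpha^2\|_{L^1}$. By \eqref{eq:lip} we can arrange that
\[
\sum_\alpha\Phi_{g_\infty}(v_\alpha)\ge F(g_\infty)-\delta .
\]

The numbers $p_\alpha=(Ms)^{-1}\sum_k\omega(k)A_*(k)r_\alpha(bk)$ sum to one and converge to $\|v_\alpha\|_2^2>0$. Choose integers $M_\alpha$ with sum $M$ and $|M_\alpha-Mp_\alpha|\le1$. Replace $r_\alpha$ by
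\[
(1-M^{-1/2})(r_\alpha-p_\alpha)+M_\alpha/M .
\]
This changes $r_\alpha$ by $o(1)$ and keeps it positive. The sum is still one, and now $p_\alpha=M_\alpha/M$ exactly.

Write $k=2\pi(z_1,\dots,z_d)/L$. Choose an odd integer $P\le CL/b$ with $|z_i|<P/2$ on the support of $A_*$, and put $\nu(k)=\sum_iz_iP^{i-1}$. On this support $\nu$ is odd and injective, and its values differ by less than $P^d\le CK<M_\alpha$. Define real neurons by
\[
\hat w_{\alpha,l}(k)=\big(A_*(k)\,r_\alpha(bk)/M_\alpha\big)^{1/2}e^{2\pi i\,l\nu(k)/M_\alpha},\qquad l=1,\dots,M_\alpha .
\]
Summing over $l$ and $\alpha$ gives $W^\top W=A_*$. Every neuron is small, with $\ta=s$ and $y=0$. The phases are linear in $k$, so they only translate the profiles. By \eqref{eq:Astar} and convergence of Riemann sums, $\avg\Phi_g(u_j)\to\sum_\alpha\Phi_{g_\infty}(v_\alpha)$.

It remains to bound the relative entropy. Since $\|A_*\|\le t$, the Hessian of $-\log\mathbb Q_W$ is at least $1-t$. Since $W^\top W=1-\Gamma^{-1}$,
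\[
\nabla\log(\mathcal N_\Gamma/\mathbb Q_W)=W^\top(Wx-\tanh Wx).
\]
The Bakry--\'Emery logarithmic Sobolev inequality \cite{BGL} and $|z-\tanh z|\le|z|^3$ give
\[
\KL(\mathcal N_\Gamma\|\mathbb Q_W)\le\frac{\E_{\mathcal N_\Gamma}|W^\top(Wx-\tanh Wx)|^2}{2(1-t)}\le CtMs^3=o(Ms^2\eps).
\]
Now apply \eqref{eq:gibbs} and Lemma \ref{lem:one}, and let $\delta\to0$.
\end{proof}

\subsubsection{The correspondence relationship for one layer}

\begin{theorem}\label{thm:main}
Assume \textup{(A)} and \eqref{eq:limit}. Let $W$ be trained, with neurons $w_j$ and profiles $u_j$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Momentum cutoff.)} In every dimension,
\[
\big\|W^\top W-t(1-b^2|k|^2)_+\big\|_1=o(tK),\qquad
\avg\Big|\frac{w_j}{\sqrt s}-\frac{w_j^<}{|w_j^<|}\Big|^2\to0 .
\]
The average spectral measure of the profiles converges weakly to $\varphi\,dk$.
\item \textup{(Variational principle.)} If $g\to g_\infty\in[0,\infty]$, then $\avg\Phi_{g_\infty}(u_j)\to F(g_\infty)$.
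\item \textup{(Block spins.)} Let $d\le3$ and let the data be non-Gaussian. For every $\delta>0$ there is $R=R(d,\delta)$ such that eventually all but $\delta M$ neurons satisfy
\[
\max_{i_0}\sum_{|i-i_0|\le Rb}w_j(i)^2\ge(1-\delta)|w_j|^2 .
\]
The empirical laws of the centred profiles are relatively compact as measures on $L^2(\R^d)$. Every limit maximizes \eqref{eq:F} for $g=\infty$. So it has the structure given in Lemma \ref{lem:max}\textup{(a)}, and its shapes solve \eqref{eq:NLS}.
\item \textup{(Momentum shells.)} Let $d\ge5$, or let the data be Gaussian, or let $d=4$ and $\limsup g<g_c$. With $E_j=\|\nabla u_j\|_2^2$, and for every fixed $R$,
\[
\avg\|(\nabla^2+E_j)u_j\|_2^2\to0,\qquad\avg\,\max_{i_0}\frac1s\sum_{|i-i_0|\le Rb}w_j(i)^2\to0 .
\]
\item \textup{(Transition at $d=4$.)} Let $d=4$ and $\liminf g>g_c$. There is $c'>0$ such that eventually at least $c'M$ neurons have a fraction $c'$ of their squared norm in a ball of radius $b$.
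\end{enumerate}
\end{theorem}

The trace norm controls the diagonal. So (i) also shows that the neurons cover the lattice evenly: $\sum_i|\sum_jw_j(i)^2/s-M/n|=o(M)$. Profiles are bounded, so a typical neuron has negligible mass in every ball of radius $o(b)$. The block size in (iii) is therefore exactly of order $b$.

\begin{proof}
It suffices to argue along subsequences on which $g\to g_\infty$. Write $a_j=|w_j|^2$ and $\Pi_j=\Pi(w_j)$. Let $W_{\rm sm}$ consist of the small neurons. Jensen's inequality over the hidden units of the large neurons gives
\[
\log Z(W)\ge\log Z(W_{\rm sm})+\frac12\sum_{\rm large}a_j .
\]
By \eqref{eq:large}, and by \eqref{eq:gibbs} applied to $W_{\rm sm}$, every positive definite $\Gamma'$ satisfies
\begin{equation}\label{eq:upper}
J(W)\le\mathcal D(\Gamma')+\sum_{\rm small}I_{\Gamma'}(w_j)-\sum_{\rm large}\Pi_j .
\end{equation}
Take $\Gamma'=\Gamma$. By Lemma \ref{lem:one} and the bounds on $H$, the right side is at most
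\begin{equation}\label{eq:upper2}
J_0+Ms^2\eps\big(\avg\Phi_g(u_j)+o(1)\big)-c\sum_j\Pi_j .
\end{equation}
Since $Ms^2\eps\ge cK^2/(Mb^8)$, the training tolerance is $o(Ms^2\eps)$. Comparison with Lemma \ref{lem:trial} gives
\begin{equation}\label{eq:key}
J(W)\ge J_0-o(Ms^2\eps),\qquad\sum_j\Pi_j\le CMs^2\eps,\qquad\avg\Phi_g(u_j)\ge F(g_\infty)-o(1).
\end{equation}

\emph{Proof of} (i). For a small neuron, the $j$-th term of the average in (i) is at most $(|w^>|^2+|a_<-s|)/s$. For a large neuron it is at most $C\Pi_j/(ts)$. By \eqref{eq:xi}, \eqref{eq:aless} and \eqref{eq:key}, the average is $O(\sqrt\eps+t+s\eps/t)=o(1)$.

Let $A=W_{\rm sm}^\top W_{\rm sm}$, and let $B$ be a symmetric matrix with $\|B\|\le1$. We use \eqref{eq:upper} with $\Gamma'=\Gamma+tB$. Taylor's formula gives
\begin{align*}
\mathcal D(\Gamma')&\le\mathcal D(\Gamma)+\tfrac t2\tr(A_*B)+Ct^2|B|^2,\\
I_{\Gamma'}(w)&=I_\Gamma(w)-\tfrac t2\,w\cdot Bw+O(ta^2)\qquad\text{for small $w$}.
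\end{align*}
By \eqref{eq:key}, $\sum_{\rm small}a_j^2\le CMs^2$. Using \eqref{eq:upper2} and the lower bound on $J(W)$, we get
\[
\tr\big((A-A_*)B\big)\le Ct|B|^2+CMs^2/t .
\]
Let $\mathsf P$ be the projection onto $|k|\le2/b$. It has rank at most $CK$. Take $B=\sqrt{s/t}\,\operatorname{sign}(\mathsf PA\mathsf P-A_*)$, with $\operatorname{sign}0=0$. Since $tK\asymp Ms$, this gives $\|\mathsf PA\mathsf P-A_*\|_1\le CMs\sqrt{s/t}$. Also
\[
\|W^\top W-\mathsf PA\mathsf P\|_1\le\sum_{\rm large}a_j+2\sum_{\rm small}|w_j|\,|w_j^>|\le CMs\sqrt{s/t},
\]
by \eqref{eq:xi}, \eqref{eq:key} and Cauchy--Schwarz. Hence
\begin{equation}\label{eq:frame}
\|W^\top W-A_*\|_1\le CtK\sqrt{K/M}.
\end{equation}
With \eqref{eq:Astar} this proves the first claim of (i). The two displayed claims together give the convergence of the spectral measure.

\emph{Proof of} (ii) \emph{and} (iii). By (i), Lemma \ref{lem:cc} applies to the profiles. Part (a) of that lemma and \eqref{eq:key} give (ii). In case (iii) we have $g_\infty=\infty$, so parts (b) and (c) apply. The profiles are uniformly Lipschitz, so their mass in a ball of radius $R$ agrees up to $o(1)$ with the corresponding lattice sum. By (i), the localization passes from $u_j$ to $w_j$.

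\emph{Proof of} (iv). We claim that $\avg\|\nabla u_j\|_2^4\to F(0)$. If $d\ge5$ or the data are Gaussian, then $g_\infty=0$ and this is (ii). Otherwise choose $g'\in(g_\infty,g_c)$. By (ii), Lemma \ref{lem:cc}(a) and the definition of $g_c$,
\[
\avg\big(g_\infty\|u_j\|_4^4+\|\nabla u_j\|_2^4\big)\to F(0),\qquad
\limsup\avg\big(g'\|u_j\|_4^4+\|\nabla u_j\|_2^4\big)\le F(0).
\]
So $\avg\|u_j\|_4^4\to0$, and the claim follows. By (i) and Lemma \ref{lem:max}(b), also $\avg\|\nabla^2u_j\|_2^2\to F(0)$. Now \eqref{eq:var} gives the first limit in (iv).

For $0<\eta<1$, the number of rescaled momenta with $||k|^2-E_j|\le\eta$ is at most $K(C\sqrt\eta+o(1))$, uniformly in $E_j\in[0,4]$. Cauchy--Schwarz inside and outside this shell gives
\[
\|u_j\|_\infty^2\le C\sqrt\eta+o(1)+C\eta^{-2}\|(\nabla^2+E_j)u_j\|_2^2 .
\]
Thus $\avg\|u_j\|_\infty^2\to0$. With (i) this gives the second limit.

\emph{Proof of} (v). Here $g_c<g_\infty<\infty$. By (ii) and Lemma \ref{lem:cc}(a) at $g=0$,
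\[
g_\infty\liminf\avg\|u_j\|_4^4\ge(1+g_\infty)F(g_\infty)-F(0)>0 .
\]
Since $\|u_j\|_4^4\le\|u_j\|_\infty^2\le C$, a positive fraction of the profiles have $\|u_j\|_\infty$ bounded below. By the Lipschitz bound, each of them has mass bounded below in some unit ball. Part (i) transfers this to $w_j$.
\end{proof}

\subsubsection{The correspondence relationship for deep networks}
As in \cite{MS}, we train a deep network one layer at a time. Put $x^{(0)}=x$ and
\[
x^{(\ell)}=c_\ell\tanh\big(W_\ell\,x^{(\ell-1)}\big)\in\R^{M_\ell},\qquad\ell=1,\dots,D,
\]
where $c_\ell$ is a scalar normalization. The matrix $W_\ell$ minimizes \eqref{eq:loss}, with input $x^{(\ell-1)}$ and weight decay $\tau_\ell$, up to an error $1/(2M_\ell b_\ell^8)$. The \emph{receptive fields} of layer $\ell$ are the rows of $W_\ell\cdots W_1$.

\begin{theorem}\label{thm:deep}
Let $d\le3$, and let the data be non-Gaussian and satisfy \textup{(A)}. Fix $D\ge1$ and $\delta>0$. Choose $b_1,\dots,b_D,L,M_D,\dots,M_1$ in this order, each large enough given the previous ones. Define $c_\ell$ and $\tau_\ell$ by \eqref{eq:flow} below. Then in every layer $\ell$, all but $\delta M_\ell$ receptive fields have a fraction $1-\delta$ of their squared norm in one ball of radius $Rb_\ell$, and a fraction $1-\delta$ at momenta $|k|\le2/b_\ell$. Here $R$ depends only on $d$ and $\delta$.
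\end{theorem}

\begin{proof}
We first define a canonical RG flow of lattice fields, starting from $X^{(0)}=x$. Let $\Delta_\ell$ and $\sigma_\ell$ be the quantities in (A1) for $X^{(\ell-1)}$, and let $t_\ell=\sigma_\ell b_\ell^{-2}$. Put
\begin{equation}\label{eq:flow}
\tau_\ell=\chi-1-t_\ell,\qquad A_\ell=\frac{(t_\ell-\Delta_\ell)_+}{1+(t_\ell-\Delta_\ell)_+},\qquad c_\ell=A_\ell(0)^{-1/2},
\end{equation}
and let $\Xi_\ell=c_\ell A_\ell^{1/2}$ and $X^{(\ell)}=\Xi_\ell X^{(\ell-1)}$. Then $0\le\Xi_\ell\le1$ and $\Xi_\ell(0)=1$. Near the origin, $\Xi_\ell$ is a smooth function of $\Delta_\ell$. Each $U_m$ is multiplied by $\prod_l\Xi_\ell(k_l)$. So $X^{(\ell)}$ satisfies (A) with the same $\chi$ and $\gamma$. Its constants depend on $b_1,\dots,b_\ell$ but not on $L$.

We show by induction that there are isometries $O_\ell:\R^n\to\R^{M_\ell}$ with
\begin{equation}\label{eq:ind}
\E|x^{(\ell)}-O_\ell X^{(\ell)}|^2\to0,\qquad|c_\ell W_\ell\cdots c_1W_1-O_\ell\,\Xi_\ell\cdots\Xi_1|\to0,
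\end{equation}
when $M_\ell,\dots,M_1$ are taken large in this order, with $L$ and the scales fixed. For $\ell=0$ take the identity.

Assume \eqref{eq:ind} for $\ell-1$, and fix $M_\ell$. As in Lemma \ref{lem:anneal}, the near-maximizers of $J$ have norm bounded independently of $M_1,\dots,M_{\ell-1}$. On bounded sets, replacing the input $x^{(\ell-1)}$ by $O_{\ell-1}X^{(\ell-1)}$ changes $J$ by $o(1)$, because $\psi$ is $1$-Lipschitz. For the new input, project the rows of $W_\ell$ onto the range of $O_{\ell-1}$. This preserves the data term and increases neither $Z$ nor the norm. Hence $W'=W_\ell O_{\ell-1}$ is trained for the lattice field $X^{(\ell-1)}$.

Theorem \ref{thm:main} therefore applies to $W'$. Up to a scalar and a vanishing error, the receptive fields are the rows of $W'\,\Xi_{\ell-1}\cdots\Xi_1$. This product of multipliers is bounded by one, and it tends to one on $|k|\le2/b_\ell$ as $b_\ell\to\infty$. So parts (i) and (iii) of Theorem \ref{thm:main} give the conclusion for layer $\ell$.

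To close the induction, let $M_\ell\to\infty$. The bound on the defects in \eqref{eq:key}, and \eqref{eq:frame}, hold whenever the minimum in \eqref{eq:limit} is large enough. Now $s\to0$ and $\mu\to0$, so $W'^\top W'\to A_\ell$. The total defect tends to zero. So eventually there are no large neurons, and $\sum_j|w'_j|^4\to0$. It follows that
\[
\E|\tanh(W'X^{(\ell-1)})-W'X^{(\ell-1)}|^2\le C\sum_j|w'_j|^6\to0 .
\]
The polar decomposition $W'=O_\ell(W'^\top W')^{1/2}$ now gives \eqref{eq:ind} for $\ell$.
\end{proof}

Equation \eqref{eq:ind} is an equivalence of the kind sought in \cite{GX}. Up to an isometry and an arbitrarily small error, the $\ell$-th feature layer is the field obtained from the data by $\ell$ canonical RG steps.

\section{Conclusion and future works}
We have proved that likelihood training makes a fully connected network perform an RG transformation of lattice ferromagnets in the disordered phase. The weight decay fixes the scale. The microscopic couplings affect the limiting variational problem only through the running quartic coupling $g$. When this coupling is relevant, the neurons are Kadanoff's block spins. When it is irrelevant or absent, they are waves on Wilson's momentum shells. When it is marginal, there is a phase transition. The following questions remain open.

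(1) We have not proved that the maximizer of \eqref{eq:F} for $g=\infty$ is unique. If all neurons share one shape, the spectral constraint forces that shape to be a multiple of the Bessel kernel $|z|^{-(d+1)/2}J_{(d+1)/2}(|z|)$. We conjecture that this holds for $d\le3$, so that the trained layer becomes a convolution.

(2) Our data are not critical. It is the network that is tuned close to its learning threshold. At a critical point of the data, $\chi$ diverges and Lemma \ref{lem:one} no longer applies. One would like to describe the neurons there in terms of the non-Gaussian fixed point.

(3) Simulated annealing gives no useful bound on the training time, and Theorem \ref{thm:deep} needs well separated scales. It would be valuable to treat gradient descent from a random initialization, and end-to-end training with a bounded ratio $b_{\ell+1}/b_\ell$.

\end{document}
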